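# More regret can hurt: withdrawals in the weighted set cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted $k$-set cover problem asks for a cheapest cover of a ground set by given sets of size at most $k$. Hassin and Levin improved on the ratio $H_k$ of the greedy algorithm by letting it withdraw one set in each step. They conjectured that the ratio decreases with the number $l$ of sets that may be withdrawn. We disprove this conjecture. For every fixed $k\ge 324$ the ratio is $H_k-\Theta(1/l)$, so it returns to $H_k$ as $l$ grows, however ties are broken. We then show that larger withdrawals do help when they are evaluated by a suitable potential instead of by their cost. For every fixed $k\ge3$ we obtain polynomial-time algorithms whose ratios, which we determine up to an arbitrarily small $\epsilon$, strictly decrease with $l$. In particular, weighted 3-set cover can be approximated within $\frac{23}{16}+\epsilon$, which is below the integrality gap of its standard linear relaxation.

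## 1 Introduction

An instance of the WEIGHTED $k$-SET COVER PROBLEM consists of a set $E$ of $n$ elements and a collection $\mathcal F$ of subsets whose union is $E$. Each $S\in\mathcal F$ has at most $k$ elements and a cost $c_S>0$. We seek a sub-collection of least total cost that covers $E$.

Chvátal [4] showed that the greedy algorithm has approximation ratio $H_k=\sum_{i=1}^k\frac1i$. The hardness results of Feige [6] and Trevisan [14] leave room only for lower-order improvements. For unit costs, Goldschmidt, Hochbaum and Yu [8], Halldórsson [11], and Duh and Fürer [5] obtained $H_k-\frac16$, $H_k-\frac13$ and $H_k-\frac12$, respectively. See Fürer and Yu [7] for later progress.

The first improvement for general costs is due to Hassin and Levin [12]. Their *greedy algorithm with withdrawals* (GAWW) may remove one set from its solution, provided that it covers the elements of this set again. They proved a ratio of at most $H_k-\frac{k-1}{8k^9}$. They also proposed to allow $l$ withdrawals in a step, and conjectured that the ratio is a decreasing function of $l$. Gupta, Lee and Li [10] later obtained $H_k-\frac1{8k}$ and $H_k-\Omega(\log^2k/k)$. They used non-oblivious local search, inspired by Traub and Zenklusen [13].

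We prove two results on the value of large withdrawals. Let $R_{k,l}$ be the ratio of GAWW with $l$ withdrawals. The first result (Theorem 6) is that for $k\ge324$ and $l\ge2k^2$,
$$H_k-\frac{4H_k^2}{l}\ \le\ R_{k,l}\ \le\ H_k-\frac{H_k-1}{(l+1)k^4}.$$
The upper bound holds for all $k\ge 3$ and $l\ge1$. Thus for $k\ge324$, every sufficiently large $l$ is strictly worse than $l=1$. The reason is that a single new element can induce the algorithm to rearrange $\Theta(l)$ sets. A sequence of such rearrangements can hide a bad choice where no single step can reverse it.

The second result (Theorem 10) is that the conjectured behavior holds, for every $k\ge3$, when withdrawals are priced differently. We obtain ratios $\rho_{k,l}+\epsilon$, where $\rho_{k,l}$ is given by an explicit recurrence and strictly decreases with $l$. Some values, rounded up, are as follows.

| $k$ | $H_k$ | $l=1$ | $l=2$ | $l\to\infty$ |
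|---|---|---|---|---|
| 3 | 1.834 | 1.629 | 1.565 | $23/16<1.438$ |
| 4 | 2.084 | 1.864 | 1.811 | $139/81<1.717$ |
| 5 | 2.284 | 2.059 | 2.013 | 1.935 |
| 6 | 2.450 | 2.224 | 2.183 | 2.117 |

The form of the potential is taken from [10], and the column $l=1$ is what their analysis gives with the best coefficients. The limiting recurrence is implicit in their lower-bound calculation for regular instances of high girth [10, Section 6.2]. Our contribution is to attain it on all instances. The tool is a degree-sensitive relative of the inequality behind the bound of Arkin and Hassin [2] for weighted set packing. For large $k$ our gain over $H_k$ has the same order as that of [10].

For $k=3$, a ratio of $\frac32$ can also be derived from the simplex matching algorithm of Anshelevich and Karagiozova [1], by multiplying the costs of triples by $\frac32$. No analysis against the standard linear relaxation can go below $\frac32$, as vertex cover in $K_4$ shows. See Berger and Holzman [3] on this relaxation with unit costs.

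**Paper overview:** Section 2 defines GAWW with $l$ withdrawals and bounds its ratio from above. Section 3 constructs the bad instances, and Section 4 analyzes the algorithm on them. Section 5 presents the algorithm with priced withdrawals, and Section 6 analyzes it. Section 7 lists what remains open.

## 2 The greedy algorithm with $l$ withdrawals

Throughout, $k\ge3$ and $l\ge1$ are constants. As in [12], we add to $\mathcal F$ all nonempty subsets of the input sets, and give each set the least cost of an input set containing it. We may then take an optimal solution $OPT$ to be a partition of $E$. For a collection $C$, we write $c(C)$ for its cost and $\bigcup C$ for its union. Other functions on elements or sets are also extended by summation.

**Algorithm GAWW$(l,\alpha)$:**

1. **Initialization:** $SOL:=\emptyset$ and $U:=E$.
2. **Iteration:** While $U\neq\emptyset$ do:

   (a) Let $r^*$ be the minimum of $c_S/|S\cap U|$, and let $S^*$ be an inclusion-minimal set attaining it.

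   (b) An *exchange* is a pair $(W,C)$ with $W\subseteq SOL$, $1\le|W|\le l$, $C\subseteq\mathcal F$, $|C|\le kl$, $\bigcup W\subseteq\bigcup C$ and $w(C):=|U\cap\bigcup C|>0$. Let $\tilde r$ be the least ratio $(c(C)-c(W))/w(C)$ of an exchange, or $\infty$ if there is none.

   (c) **Greedy step:** If $\alpha r^*\le\tilde r$, add $S^*$ to $SOL$.

   (d) **Withdrawal step:** Otherwise, replace $W$ by $C$ for an exchange attaining $\tilde r$.

   (e) Remove the newly covered elements from $U$. Their *price* is the ratio of the step.
3. Return $SOL$.

The algorithm of [12] has $l=1$ and $\alpha=1-k^{-3}$. We define $R_{k,l}$ with this value of $\alpha$. Our lower bound holds for every $\alpha\in(\frac12,1]$, and also without the restriction on $|C|$.

**Lemma 1** *$R_{k,l}\le H_k-\frac{H_k-1}{(l+1)k^4}$.*

**Proof:** Number the elements of each $O\in OPT$ by $j(e)=|O|,\dots,1$ in the order in which they are covered. Let $b(e)=c_O/j(e)$ and $d(e)=b(e)-price(e)$. When $e$ is covered we have $r^*\le b(e)$. Hence $d(e)\ge0$, and $d(e)\ge k^{-3}b(e)$ if $e$ is covered by a withdrawal step. Put $D=d(E)$ and $B=\sum_{j(e)\ge2}b(e)$. Then
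$$c(SOL)\le c(OPT)+B-D,\qquad B\le(H_k-1)c(OPT).$$
It suffices to prove $B\le(l+1)k^4D$.

Consider a set $X$ that is added by a greedy step and contains an element with $j(e)\ge2$. By minimality all its elements are new. Let $p_X$ be their price.

- Suppose that $X$ is withdrawn later. Since $r^*$ never decreases, the withdrawing step covers an element $e$ with $d(e)\ge k^{-3}p_X$. A step withdraws at most $l$ sets, so the sum of $p_X$ over these sets is at most $lk^3D$.

- Suppose that $X$ is never withdrawn and has two elements in one set of $OPT$. Then it has two elements of that set numbered $j$ and $j-1$, and the latter has $d(e)\ge p_X/(j-1)$. Thus $p_X\le k\,d(X)$.

- Otherwise $X$ is never withdrawn, and its elements $x_i$ lie in distinct sets $O_i\in OPT$. Let $n_i=j(x_i)-1$, so that $c_{O_i}=(n_i+1)(p_X+d(x_i))$. Let $e$ be the next element of $\bigcup_iO_i$ to be covered. At that step, replacing $X$ by the sets $O_i$ has ratio
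$$p_X+\frac{\sum_i(n_i+1)d(x_i)}{\sum_in_i}\le p_X+2d(X).$$
So $price(e)\le(p_X+2d(X))/\alpha$, while $b(e)\ge\frac k{k-1}p_X$. Since $\frac k{k-1}-\frac1\alpha\ge\frac1k$, we get $p_X\le k(d(e)+3d(X))$. The element $e$ directly follows an element of $X$ in its set of $OPT$, so it is used for only one $X$.

Altogether $\sum p_X\le(lk^3+4k)D$. Therefore
$$B\le k\sum p_X+k^3D\le(lk^4+4k^2+k^3)D\le(l+1)k^4D.\qquad■$$

## 3 The bad instances

Let $k\ge324$, $l\ge2k^2$ and $\frac12<\alpha\le1$. Put $h=\lfloor(k-4)/16\rfloor\ge20$ and $\theta=3H_k/h$. Then $\theta<1$. Indeed, $k\le16h+19$ and $3H_{339}<20$, and raising $h$ by one raises $3H_{16h+19}$ by less than one. Let $m$ be the even integer with $l/2<m\le l/2+2$. The construction also depends on a large integer $d$ and a small $\eta\in(0,\frac1{10})$.

We first describe a run that we want the algorithm to follow. We then add elements and choose costs that force this run.

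**Matrices.** Take a rooted tree of depth $d$ whose nodes are disjoint matrices of elements. A matrix $B$ at depth $i$ has $n_i(4h)^3$ columns, where $n_i=3^ih^{d-i}$. Each column is a set of cost $c_B$. An inner matrix has rows $1,\dots,k$, and a leaf matrix has only the rows $h+1,\dots,2h$. In either case, the rows $h+1,\dots,2h$ form the *crew* of the matrix.

The *nominal price* of row $j$ is $c_B/j$. The root has $c_B=1$. Each row of an inner matrix has one child matrix, whose column cost is the nominal price of that row. Thus the total cost of the columns at depth $i+1$ is $\theta$ times that at depth $i$.

**Base sets.** Split each row at depth $i$ into $n_i$ *boxes*, and identify each box with $\{1,\dots,4h\}^3$. A *line* is an axis-parallel line of a box. If $A$ is an inner row at depth $i$, then the crew of its child has $hn_{i+1}=3n_i$ boxes, and $3$ divides $n_{i+1}$. So we can assign to each box of $A$ its own three boxes of that crew, all three from one row. There are three kinds of *base sets*.

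- A *row set* is a line in direction 1.
- A *carrier of $A$* consists of a row set in a box of $A$ and one line in direction 2 from each of the three assigned boxes. We match the lines so that the carriers of $A$ partition $A$ together with the crew of its child. The $12h$ elements of the three added lines are the *guards* of the carrier.
- A *spare* is a line in direction 3 in a crew. All its $4h$ elements are its guards.

The following property is immediate.

(∗) *The guards of a carrier or spare $S$ lie in one row. No column, and no base set other than $S$, contains two of them.*

Cut every line into two halves of $2h$ elements. This cuts each carrier or spare $S$ into halves $S^0$ and $S^1$, each containing half of every line of $S$.

**Copies and locks.** We use the fact that a free product of finitely many finite groups is residually finite [9]. That is, for any finite set of its non-identity elements there is a homomorphism onto a finite group that maps none of them to the identity.

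**Lemma 2** *There is a finite group $G$, with an element $\sigma_S$ of order $m$ for each carrier or spare $S$, such that the following holds. In the graph on $G$ with an edge $\{v,v\sigma_S\}$ for every $v$ and $S$, any $l$ or fewer edges can be assigned distinct endpoints.*

**Proof:** Take the free product of cyclic groups of order $m$, one for each $S$. Apply the fact above to its non-identity elements of word length at most $l$. A cycle of length at most $l$ in the resulting graph lifts to the Cayley graph of the free product, and so it is an orbit of a single $\sigma_S$. These orbits are edge-disjoint and have $m>l/2$ edges. Hence $l$ edges contain at most one cycle, and a graph with at most one cycle has the required assignment. ■

Our instance contains one copy of the tree of matrices for each $v\in G$. From now on a row includes all its copies. The *open* copies of a carrier or spare $S$ are the sets $S\times\{v\}$. Its *locked* copies are the sets
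$$(S^0\times\{v\})\cup(S^1\times\{v\sigma_S\}),$$
and they correspond to the edges in Lemma 2. Along an orbit of $\sigma_S$, the $m$ open copies and the $m$ locked copies cover the same elements.

**The plan.** There is a *stage* for each row. The stages are ordered by increasing nominal price, with deeper rows first in case of a tie. Thus all stages of the child of a row $A$ precede the stage of $A$. The stage of a leaf row just buys its row sets. The stage of an inner row $A$ with child $B$ is as follows.

1. Buy the row sets of $A$.
2. Open the carriers of the crew rows of $B$, one orbit at a time. If $B$ is a leaf there are no such carriers, and its crew is covered by row sets.
3. Remove the row sets of $A$ and the sets covering the crew of $B$. Insert the open carriers of $A$, and open spares that cover the guards of the carriers just removed.
4. Lock all the sets inserted in Step 3, one orbit at a time.

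The rows whose elements take part in these steps are the *active* rows of the stage. They consist of $A$ and of entire crews of matrices whose stages are already over.

Step 3 splits into independent pieces, one for each box of $A$ in each copy. A piece removes $64h^2$ sets and inserts either $16h^2$ or $Q:=160h^2$ sets. Note that $Q<m$. We perform $\lfloor m/Q\rfloor$ pieces at a time, with a possibly smaller last batch.

Each such batch, and each opening or locking of an orbit, is a *move*. A move replaces at most $m$ sets by *outputs* that have the same union. The number of outputs is even and lies between $4$ and $m$. Since $|G|\ge m$, a stage at depth $i$ has at most $5Qn_i|G|/m$ moves.

**Auxiliary elements.** For each move with $q$ outputs, take a connected 4-regular loopless multigraph with $q$ edges, for example a doubled cycle. Create two elements for each edge, one for each of its *ends*. The four ends at a vertex form a *star*, and the two ends of an edge form a *tag*. Create two more elements, the *ticket* and the *ballast* of the move, and add both to one of its tags. Finally, add one tag to each output, bijectively.

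The stars and the singleton of the ballast are bought before the move. The move now also removes these sets. For each tagged output of an earlier move that it removes, it inserts the bare tag. So the move removes at most $3m/2+1\le l$ sets, inserts at most $2m$ sets, and covers exactly one new element, its ticket.

We call the row sets, stars, ballast singletons, tags and tagged outputs *decoys*. The input sets are the columns and the decoys. A decoy has at most $16h+4\le k$ elements.

**Costs.** An *event* is a move, the purchase of all row sets of a row (in any order), or the purchase of one star or ballast. Assign distinct positive *levels* to the events as follows.

- Row purchases and moves get increasing levels in the order of the plan. In a stage of nominal price $P$ these lie in $((1-\eta)P,P)$.
- The ballast of a move of level $p$ gets a level in $((1-\alpha)p,\alpha p)$.
- The stars get levels so small that four times their sum is below every other level.

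The plan performs the events in order of level. Let $y(e)$ be the level at which $e$ is first covered, except that $y(e)=\alpha p$ for the ticket of a move of level $p$. Every decoy $T$ has cost $y(T)$. We perturb these costs slightly before Lemma 5.

## 4 The analysis of GAWW on the bad instances

Fix a moment of the plan just before a set is bought or a move is made. Let $p$ be the level of this event, and let $SOL$ and $U$ be the planned solution and the uncovered elements. The sets of $SOL$ are disjoint decoys. The *current* stage is the first one that is not over. Its nominal price, and that of every later stage, exceeds $p$. Every $e\in U$ has $y(e)\ge\alpha p$, and $y(e)\ge p$ unless $e$ is a ticket.

**Lemma 3** *Every input set $T$ satisfies $c_T\ge p|T\cap U|$. Equality holds exactly for the sets that remain to be bought at level $p$.*

**Proof:** If an inner column has $j>0$ uncovered elements, then the stage of its row $j$ is not over, so $c_T/j>p$. A leaf column satisfies $c_T>y(T)\ge p|T\cap U|$, because $\sum_{j=h+1}^{2h}\frac1j<1$.

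Let $T$ be a decoy. If it contains an uncovered ticket $e$, then it also contains the corresponding ballast $e'$. If $e'\in U$ then $y(e)>y(e')\ge p$, and otherwise $y(e)+y(e')>p$. In both cases the inequality is strict.

If $T$ has no uncovered ticket, the inequality is clear. Equality then requires that all elements of $T$ are uncovered and belong to the current event. A tag contains ends from two different stars, so this leaves only the sets of the current purchase. ■

The next lemma shows that the algorithm never profits from a column.

**Lemma 4** *Let $W\subseteq SOL$ with $|W|\le l$, and let $C$ be a collection of input sets covering $\bigcup W$. Put $N=U\cap\bigcup C$. Then*
$$c(C)-c(W)\ge\alpha p|N|.$$
*If equality holds, then $C$ is a partition of $N\cup\bigcup W$ into decoys, and $y(e)=\alpha p$ for all $e\in N$.*

**Proof:** If $C$ contains only decoys, both claims follow from $c(C)\ge y(\bigcup W)+y(N)$. Assume that $C$ contains a column. We prove strict inequality. After cancelling common sets we may assume $W\cap C=\emptyset$.

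Call a row *frozen* if it is covered by locked sets and is not active in the current stage. Call its elements frozen too. A set of $SOL$ that contains a frozen element is locked, and all its matrix elements are frozen. Define a credit $z$ by $z(e)=0$ for frozen elements, $z(e)=y(e)$ for the other covered elements, and $z(e)=\alpha p$ for $e\in U$. Put $\bar c(T)=c_T-z(T)$. Since $\sum_{T\in C}z(T)\ge z(\bigcup W)+\alpha p|N|$, it suffices to prove
$$\bar c(C)>\bar c(W).\tag{1}$$

For a decoy $T$, the value $\bar c(T)$ is at least the $y$-value of its frozen elements, with equality if $T\in SOL$.

Every column $T$ has $\bar c(T)>0$. If its matrix is a leaf, or all stages of its matrix are over, then only crew elements carry credit, and their total is below $c_T$. Otherwise let $j$ be the largest index of a row of $T$ whose stage is not over. The rows with larger indices are frozen, and each of the other $j$ elements has credit at most $p<c_T/j$.

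We distribute $\bar c(C)$ among the copies $v\in G$. A column pays $\bar c(T)$ to its own copy. A decoy pays to each copy the $y$-value of its frozen elements in that copy.

Only the sets $X\in W$ with frozen elements contribute to $\bar c(W)$. Each is a tagged locked copy of a base set $S$, and contributes $y(S)$. (The values $y$ are the same in all copies.) By Lemma 2 we can assign distinct copies to these sets, so that the copy $v$ assigned to $X$ contains a half of $X$. We claim that $v$ receives at least $y(S)$.

- Suppose that $C$ contains a tagged open copy $S\times\{v\}$. Its matrix elements are frozen, so it pays $y(S)$ to $v$.

- Otherwise, let $B$ be the matrix containing the guards of $S$. Its crew is frozen and its stages are over, so all its rows are frozen. By (∗), the guards of $X$ in copy $v$ are covered by distinct members of $C$. A column among these pays $c_B$. A decoy among these contains half a line of the row of the guards in copy $v$, so it pays at least $2h\cdot(1-\eta)c_B/(2h)>0.9c_B$.

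  If $S$ is a carrier, then $v$ receives more than $5.4hc_B$, whereas $y(S)\le(4h+12)c_B$. If $S$ is a spare, then $v$ receives more than $1.8hc_B$, whereas $y(S)\le4c_B$. In both cases $v$ receives strictly more than $y(S)$.

This proves $\bar c(C)\ge\bar c(W)$. A copy that contains a column of $C$ has a strict surplus, whether it is unassigned or falls under one of the two cases. Hence (1) holds. ■

It remains to remove the ties. Let $K$ exceed the number of decoys. Reduce the cost of each tagged output of the $i$-th move by a *rebate* of $\gamma K^i$. Choose $\gamma>0$ so small that the finitely many strict comparisons between ratios along the plan are preserved, including those that involve $\alpha$. We also require that the total rebate is less than the $y$-value of any element. Let $SOL_i$ be the planned solution just after the $i$-th move, with $SOL_0=\emptyset$.

**Lemma 5** *Let $\mathcal P$ be a collection of disjoint decoys that covers all the ends, the tickets of the first $i$ moves, and no other ticket. Then the total rebate of $\mathcal P$ is at most that of $SOL_i$. If the rebates are equal and $\bigcup\mathcal P=\bigcup SOL_i$, then $\mathcal P=SOL_i$.*

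**Proof:** Consider the multigraph of a move. If $\mathcal P$ uses a star, it cannot use any incident tag, either bare or inside an output. So it uses the neighboring stars. By connectivity, it uses either all the stars or all the tags, and the latter happens exactly when the ticket is covered. In particular, $\mathcal P$ contains no output of a move after the $i$-th.

Suppose that $\mathcal P$ and $SOL_i$ contain different outputs, and take the last move on whose outputs they differ. An output of this move that is not in $SOL_i$ intersects an output of a later move that is in $SOL_i$. That later output is also in $\mathcal P$, so the earlier one is not. Hence every difference at this move is in favor of $SOL_i$. By the choice of $K$, the rebate of $\mathcal P$ is strictly smaller.

If the outputs and the unions agree, the rest of $\mathcal P$ is forced. The remaining matrix elements need row sets, the remaining ends need stars or tags as determined above, and the remaining ballasts need singletons. ■

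**Theorem 6** *Let $k\ge324$, $l\ge2k^2$ and $\frac12<\alpha\le1$. For every tie-breaking rule, the approximation ratio of GAWW$(l,\alpha)$ is at least $H_k-4H_k^2/l$. Consequently, for each fixed $k\ge324$ we have $R_{k,l}=H_k-\Theta(1/l)$, and $R_{k,l}>R_{k,1}$ for all sufficiently large $l$.*

**Proof:** We show by induction that the algorithm follows the plan. Lemmas 3 and 4 extend to subsets of input sets: replace each subset by an input set of the same cost that contains it. In the equality cases the subsets must be the whole decoys. Call an exchange *tight* if its ratio before the rebates is $\alpha p$.

Suppose that the next event is a purchase. By Lemma 3, $r^*=p$, and only the planned sets attain it. If $\alpha<1$ there is no tight exchange. If $\alpha=1$, a tight exchange covers no new ticket, so by Lemma 5 it does not increase the total rebate. (While stars are still being bought, it involves no matrix element and hence no rebate.) Thus $\tilde r\ge\alpha p$, and the algorithm buys a planned set.

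Suppose that the next event is a move. Before the rebates we have $r^*>p$ and $\tilde r=\alpha p$, so the algorithm performs a tight exchange. By Lemma 4, every tight exchange covers only the ticket of this move and yields a partition into decoys. The best one maximizes the total rebate, and by Lemma 5 its result is the planned solution.

Let $M$ be the total cost of the inner columns. The nominal prices of their elements sum to $H_kM$, so the algorithm pays at least $(1-\eta)H_kM$.

The columns and the tags form a cover. The leaf columns cost at most $\theta^dM$. In a stage of nominal price $P$ at depth $i$, the tags of one move cost at most $3P$. The cost of all tags of the stage, divided by the sum of the nominal prices in its row, is therefore at most
$$\frac{3P\cdot5Qn_i|G|/m}{Pn_i(4h)^3|G|}=\frac{37.5}{hm}<\frac4l .$$
Hence $c(OPT)\le(1+\theta^d+4H_k/l)M$. Letting $d\to\infty$ and $\eta\to0$ shows that the ratio is at least $H_k/(1+4H_k/l)\ge H_k-4H_k^2/l$. The remaining claims follow from Lemma 1. ■

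## 5 The algorithm with priced withdrawals

GAWW sees no benefit in taking an element away from a set whose cost then stays the same. The carriers exploit exactly this. Following [10], we reward such partial progress through a potential
$$\Phi(SOL)=\sum_{X\in SOL}F_{|X|}c_X.$$

Put $\lambda=1-1/l$, $F_0=0$ and $F_1=1$. For $2\le t\le k$ define
$$\mu_t=\frac{t}{k(t-\lambda)},\qquad F_t=\frac{t(1-\mu_t)F_{t-1}+1}{t-(t-1)\mu_t}.\tag{2}$$
Let $f_t=F_t-F_{t-1}$ and $\rho_{k,l}=F_k$. We have $0<\mu_t<\frac23$, and the recurrence is equivalent to
$$tf_t+\mu_t(F_t-tf_t)=1.\tag{3}$$

**Lemma 7** *We have $1=f_1\ge f_2\ge\dots\ge f_k>0$ and $H_k>\rho_{k,1}>\rho_{k,2}>\cdots$.*

**Proof:** Direct calculation gives $f_2=\frac12-\frac1{2(2k-1-k\lambda)}\in[\frac14,\frac12]$. Let $a_t=k(t-\lambda)-t$, which is positive for $t\ge2$. Then (3) reads $F_t+a_tf_t=k(1-\lambda/t)$. Subtracting consecutive equations gives, for $t\ge3$,
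$$(a_{t-1}+k)f_t=a_{t-1}f_{t-1}+k\cdot\frac{\lambda}{t(t-1)}.$$
So $f_t$ is a proper convex combination of $f_{t-1}$ and $\frac\lambda{t(t-1)}$. Since $f_2>\lambda/6$, induction gives $f_{t-1}>f_t>\frac\lambda{t(t-1)}\ge0$.

The expression for $F_t$ in (2) increases with $F_{t-1}$. Its derivative with respect to $\mu_t$ has the sign of $t-1-tF_{t-1}$, which is negative. Each $\mu_t$ strictly increases with $l$, and setting all $\mu_t=0$ gives $F_k=H_k$. ■

**Algorithm PW$(l,\epsilon)$:**

1. **Initialization:** Let $SOL$ be the partition of $E$ into singletons. Fix $\delta:=\epsilon\,c(SOL)/(kn)$.
2. **Iteration:**

   (a) For $e\in X\in SOL$, let $price(e):=f_{|X|}c_X$.

   (b) Consider every $W\subseteq SOL$ with $0\le|W|\le l$, and every collection $C\subseteq\mathcal F$ of at most $kl$ disjoint sets that covers $\bigcup W$. Let
   $$gain(W,C):=\Phi(W)+price\Big(\bigcup C\setminus\bigcup W\Big)-\Phi(C).$$

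   (c) **Withdrawal step:** If some gain exceeds $\delta$, replace $W$ by $C$ and delete the elements of $\bigcup C$ from the other sets of $SOL$. Discard empty sets and repeat Step 2.
3. Return $SOL$.

**Lemma 8** *For constant $k$ and $l$, Algorithm PW runs in time polynomial in the input size and $1/\epsilon$.*

**Proof:** Suppose that a set $X$ of size $t$ loses $i$ elements. Its cost does not rise, so by Lemma 7 its term in $\Phi$ falls by at least $(F_t-F_{t-i})c_X\ge if_tc_X$. Hence each step lowers $\Phi$ by more than $\delta$, and there are at most $kn/\epsilon$ steps. Each step is found by enumeration. ■

## 6 The analysis of algorithm PW

When the algorithm stops, a weighted Hall condition holds for all small subsets of $SOL$. The next lemma turns this local condition into a global inequality. We write $\Gamma(W)$ for the set of neighbors of $W$.

**Lemma 9** *Consider a bipartite multigraph with sides $\mathcal X$ and $\mathcal O$ and maximum degree at most $k$, in which each $X\in\mathcal X$ has degree $t_X\ge2$. Let $g_X,s_O\ge0$ satisfy $g(W)\le s(\Gamma(W))$ for every $W\subseteq\mathcal X$ with $|W|\le l$. Then*
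$$\sum_{X\in\mathcal X}\mu_{t_X}g_X\le\sum_{O\in\mathcal O}s_O.$$

**Proof:** We first make the graph simple. Merge parallel edges, and give any $X$ left with degree one a new private neighbor of weight zero. Since $\mu_t$ is non-increasing in $t$, this only strengthens the claim.

Next take two copies of the graph. Join the two copies of each $O$ through $k-\deg(O)$ new vertices of $\mathcal X$, each of degree two and weight zero. The hypothesis still holds, and both sides of the claim double. So we may assume that every $O$ has degree exactly $k$.

Let $u_X=1/(t_X-\lambda)$. Since $\frac1{2-\lambda}\le\frac{k-1}{k-\lambda}$, no neighbor of $O$ has more than half of the total $u$-value of the neighbors of $O$. Arrange these neighbors around a circle as consecutive arcs of lengths $u_X$. Let $M_O(X,X')$ be the length of the part of arc $X$ that is antipodal to arc $X'$. The matrix $M_O$ is symmetric, its diagonal is zero, and its row sums are $u_X$.

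We define a random walk $O_0,X_1,O_1,\dots,X_l$. Let $Z=\sum_Xt_Xu_X$.

- The first edge is $OX$ with probability $u_X/Z$.
- From $X_i$, go to a uniformly random neighbor $O_i\ne O_{i-1}$.
- From $O_i$, go to $X_{i+1}$ with probability $M_{O_i}(X_i,X_{i+1})/u_{X_i}$.

Then $X_{i+1}\ne X_i$. By induction, every edge of the walk has the same distribution as the first. Put
$$a_X=|\{i:X_i=X\}|,\qquad b_O=\sum_{X\in\Gamma(O)}a_X-|\{i:1\le i<l,\ O_i=O\}|.$$

We claim that $b_O\ge a_X$ for every neighbor $X$ of $O$. Among the indices $i$ with $X_i\in\Gamma(O)$, pair $i$ with $i+1$ whenever $O_i=O$. These pairs are disjoint because $O_i\neq O_{i-1}$. So $b_O$ counts the pairs and the unpaired indices. No pair contains two visits to $X$, and the claim follows.

For $r\ge1$, the set $W_r=\{X:a_X\ge r\}$ has at most $l$ members, and all its neighbors have $b_O\ge r$. Summing the hypothesis over these sets gives
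$$\sum_Xa_Xg_X\le\sum_Ob_Os_O.$$
The lemma follows by taking expectations, since
$$\mathbb E\,a_X=\frac{l\,t_Xu_X}{Z}=\frac{lk}{Z}\mu_{t_X},\qquad \mathbb E\,b_O=\sum_{X\in\Gamma(O)}\frac{(l\,t_X-l+1)u_X}{Z}=\frac{lk}Z.\qquad■$$

**Theorem 10** *For all constants $k\ge3$ and $l\ge1$ and every $\epsilon>0$, Algorithm PW$(l,\epsilon)$ runs in polynomial time, and its approximation ratio lies between $\rho_{k,l}$ and $\rho_{k,l}+\epsilon$. The numbers $\rho_{k,l}$ strictly decrease with $l$. In particular, for every fixed $\epsilon>0$, weighted 3-set cover can be approximated within $\frac{23}{16}+\epsilon$, and weighted 4-set cover within $\frac{139}{81}+\epsilon$.*

**Proof:** The running time and the monotonicity follow from Lemmas 8 and 7. Consider the returned solution. For $X\in SOL$ of size $t$ and for $O\in OPT$, put
$$g_X=(F_t-tf_t)c_X,\qquad s_O=F_{|O|}c_O-price(O)+\delta.$$
By Lemma 7, $g_X\ge0$. Since $gain(\emptyset,\{O\})\le\delta$, also $s_O\ge0$.

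Let $\mathcal X$ consist of the sets of $SOL$ with at least two elements, and let $\mathcal O=OPT$. Join $X$ and $O$ by $|X\cap O|$ edges. For a nonempty $W\subseteq\mathcal X$ with $|W|\le l$, the algorithm considered the pair $(W,\Gamma(W))$. Therefore
$$\delta\ge gain(W,\Gamma(W))=g(W)-s(\Gamma(W))+\delta|\Gamma(W)|,$$
and the hypothesis of Lemma 9 holds. By (3), each $X\in\mathcal X$ has $c_X=price(X)+\mu_{|X|}g_X$, while a singleton has $c_X=price(X)$. Hence
$$c(SOL)=price(E)+\sum_{X\in\mathcal X}\mu_{|X|}g_X\le price(E)+\sum_{O\in OPT}s_O\le\sum_{O\in OPT}F_{|O|}c_O+n\delta.$$
The initial solution costs at most $k\,c(OPT)$, so $n\delta\le\epsilon\,c(OPT)$. This gives the upper bound.

For the lower bound, take one set of $k$ elements of cost 1, and its singletons at cost $F_k/k$ each. By Lemma 7, $F_t\ge tF_k/k$ for all $t$. So no step has positive gain, and the algorithm returns the singletons at total cost $F_k$.

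Finally, as $l\to\infty$ the recurrence (2) becomes
$$F_t=\Big(1-\frac1{(k-1)(t-1)}\Big)F_{t-1}+\frac{k}{(k-1)t}.$$
It gives $1,\frac54,\frac{23}{16}$ for $k=3$, and $1,\frac43,\frac{14}9,\frac{139}{81}$ for $k=4$. ■

**Remark 11** By (3),
$$H_t-F_t=\frac1k\sum_{i=2}^t\frac{F_i-if_i}{i-\lambda}.$$
It follows first that $F_t-tf_t=\ln t+O(1)$, and then that $H_k-\rho_{k,l}=(\frac12+o(1))\frac{\ln^2k}{k}$ as $k\to\infty$, uniformly in $l$. So the benefit of increasing $l$ matters mainly for small $k$.

## 7 Discussion

Whether additional withdrawals help depends on how they are evaluated. When they are judged by cost per newly covered element, the improvement over the greedy algorithm vanishes as $l$ grows, at least for $k\ge324$. When they are judged by the potential of Section 5, each increase of $l$ improves the ratio.

We did not try to minimize the constant 324. Our construction does not decide the conjecture of Hassin and Levin for small $k$, and the behavior of $R_{3,l}$ in particular is open.

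Our ratio of $\frac{23}{16}+\epsilon$ for $k=3$ still falls short of the ratio $\frac43$ of Duh and Fürer [5] for unit costs. The calculation in [10, Section 6.2] suggests that closing this gap requires more than bounded exchanges with a potential of the form used here.

## References

[1] E. Anshelevich and A. Karagiozova, "Terminal backup, 3D matching, and covering cubic graphs," *SIAM Journal on Computing*, **40**, 678-708, 2011.

[2] E. M. Arkin and R. Hassin, "On local search for weighted $k$-set packing," *Mathematics of Operations Research*, **23**, 640-648, 1998.

[3] E. Berger and R. Holzman, "A sharp bound on the integrality gap in the 3-set cover problem," arXiv:2606.16921, 2026.

[4] V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, **4**, 233-235, 1979.

[5] R. Duh and M. Fürer, "Approximation of $k$-set cover by semi-local optimization," *Proc. STOC 1997*, 256-264.

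[6] U. Feige, "A threshold of $\ln n$ for approximating set cover," *Journal of the ACM*, **45**, 634-652, 1998.

[7] M. Fürer and H. Yu, "Packing-based approximation algorithm for the $k$-set cover problem," *Proc. ISAAC 2011*, 484-493.

[8] O. Goldschmidt, D. S. Hochbaum and G. Yu, "A modified greedy heuristic for the set covering problem with improved worst case bound," *Information Processing Letters*, **48**, 305-310, 1993.

[9] K. W. Gruenberg, "Residual properties of infinite soluble groups," *Proceedings of the London Mathematical Society* (3), **7**, 29-62, 1957.

[10] A. Gupta, E. Lee and J. Li, "A local search-based approach for set covering," *Proc. SOSA 2023*; arXiv:2211.04444.

[11] M. M. Halldórsson, "Approximating $k$-set cover and complementary graph coloring," *Proc. IPCO 1996*, 118-131.

[12] R. Hassin and A. Levin, "A better-than-greedy approximation algorithm for the minimum set cover problem," *SIAM Journal on Computing*, **35**, 189-200, 2005.

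[13] V. Traub and R. Zenklusen, "Local search for weighted tree augmentation and Steiner tree," *Proc. SODA 2022*.

[14] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *Proc. STOC 2001*, 453-461.
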